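# Top K Ranking with Unknown Monotone Evaluators: √T Regret Against the Bayes Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem in which $n$ new arms arrive at each round, $J$ evaluators give each arm a noisy score, and the learner pulls $K$ arms and sees only their rewards. Existing guarantees require a known link function and known noise levels, compare with a weighted-average rule, and are of order $T^{2/3}$ for nonlinear links. We assume only that the evaluators are independent given the reward and that each has a monotone likelihood ratio. The reward distribution, calibration curves and noise laws are unknown, and there is no smoothness, margin or signal-to-noise condition. We prove a regret bound of $\widetilde O(nJ^8\sqrt T)$, in true rewards, against the Bayes-optimal oracle. The dependence on $T$ is optimal up to logarithms, and dropping either assumption makes the minimax regret linear. The algorithm is not computationally efficient.

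## 1 INTRODUCTION

Consider a platform that can send only a few of the posts reported each hour to human reviewers. Several classifiers score every post, and a review reveals its true severity. The platform may trust that a higher score is evidence of a worse post. It is unlikely to know how each classifier is calibrated, what its errors look like, or how severity is distributed. It must learn to combine the scores from past reviews, and these concern only posts that were chosen because of their scores.

Garcelon et al. (2021) modeled this task as a multi-armed bandit with noisy evaluations. They obtained regret $\widetilde O(T^{2/3})$ for generalized linear evaluators with a known link, and $\widetilde O(\sqrt T)$ for linear ones. Their oracle ranks arms by a weighted average, and their main bounds are measured in that oracle's own reward estimates. They left richer evaluation functions and reward-dependent noise open. The underlying question is how much true reward is lost, relative to the best possible use of the scores, when the evaluators are black boxes.

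In this paper we determine the order of this loss in $T$ under purely qualitative assumptions. **1)** If the evaluators are conditionally independent and have monotone likelihood ratios, the minimax regret against the Bayes oracle is $\widetilde\Theta(\sqrt T)$, with a constant polynomial in the numbers of arms and evaluators. This nonparametric problem thus has the same regret exponent as the problem with two linear Gaussian evaluators. **2)** If either assumption is removed, the minimax regret is linear.

## 2 PRELIMINARIES

At each round $t\le T$ there are $n$ new arms. Arm $i$ has a hidden reward $r_{i,t}$ and a visible vector of evaluations $\phi_{i,t}\in\mathbb R^J$. The learner, who knows $T$, pulls a set $\mathcal A_t$ of $K$ arms, $1\le K<n$, and observes their rewards.

**Assumption 1.** The pairs $(r_{i,t},\phi_{i,t})$ are i.i.d. copies of a pair $(R,X)$, where $R$ has an arbitrary distribution $\nu$ on $[0,1]$.

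**Assumption 2 (Independence).** The evaluations $X_1,\dots,X_J$ are independent given $R$.

**Assumption 3 (Monotone likelihood ratio).** Given $R=r$, each $X_j$ has a density $p_j(\cdot|r)$ with respect to a $\sigma$-finite measure that does not depend on $r$, and
$$p_j(x|r)\,p_j(x'|r')\ \ge\ p_j(x'|r)\,p_j(x|r')\qquad\text{for all }x\le x',\ r\le r'.$$

The learner knows neither $\nu$ nor any $p_j$. Asm. 3 is the classical way to say that a higher score is better news (Karlin and Rubin, 1956; Milgrom, 1981). It holds if $X_j=f_j(R)+\epsilon_j$ for any nondecreasing $f_j$ and any independent noise with a log-concave density. This covers all the synthetic settings of Garcelon et al. (2021). It also holds for binary votes and Poisson counts whose means increase with the reward, where the noise level depends on the reward.

We write $P$ for the law of $(R,X)$ and $P_r$ for the law of $X$ given $R=r$. Vectors are ordered coordinatewise. An *up-set* contains every point above any of its points. The symbol $\lesssim$ hides absolute constants.

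We may assume that evaluations have no atoms. Indeed, the learner can attach an independent uniform number to each evaluation and order the pairs lexicographically. This preserves the assumptions, and our algorithm uses evaluations only through comparisons.

## 3 RELATED WORK

The most direct approach is to treat evaluations as noisy contexts. Yun et al. (2017) prove $\widetilde O(T^{2/3})$ regret for Gaussian features, where the Bayes rule is linear. In our setting that rule has no parametric form.

Alternatively, we could estimate $m(x)=\mathbb E[R|X=x]$ and apply a reduction to regression (Foster and Rakhlin, 2020; Qin and Zhang, 2026). Already for $J=1$, however, $m$ can be any nondecreasing function into $[0,1]$. Its squared error from $N$ samples is then of order $N^{-2/3}$, and the reduction gives only $T^{2/3}$.

The same barrier appears in shape-constrained bandits. Chatterjee and Sen (2021) find the minimax rate $T^{2/3}$ for isotonic rewards in one dimension. Dey et al. (2026) find $T^{(J+1)/(J+2)}$ for coordinatewise monotone rewards in dimension $J$, and $T^{2/3}$ under entire monotonicity. In those models each arm has its own function of a shared context, so their lower bounds do not apply here.

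Finally, independence is known to help in forecast aggregation (Babichenko and Garber, 2018; Lin and Chen, 2022), where experts are calibrated, outcomes are finite, and every outcome is observed. It also gives parametric rates for monotone optimization over product distributions (Guo et al., 2021; Agarwal et al., 2023; Zhuo and Nagarajan, 2026). Our evaluations instead follow a possibly continuous mixture of products, with selectively observed labels.

We borrow four general ideas: multiscale testing of monotone functions (Dümbgen, 2003), at-risk sets for truncated data (Lynden-Bell, 1971), building a score from threshold classifiers (Langford and Zadrozny, 2005), and the classical fact that monotone sets have thin boundaries on a grid.

## 4 MONOTONE CASE

### 4.1 The Oracle Strategy

The Bayes oracle knows $P$ and pulls the $K$ arms with the largest $m(\phi_{i,t})$, forming the set $\mathcal A_t^\star$. No strategy that sees only the evaluations earns more in expectation. We define the regret as
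$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in\mathcal A_t^\star}r_{i,t}-\sum_{i\in\mathcal A_t}r_{i,t}\Big).$$
It bounds the expected loss of true reward against every other oracle, including the weighted averages.

**Lemma 1.** *Under Asm. 1–3, $m$ is nondecreasing on the set where $X$ has positive finite density. For every up-set $A$, $P_r(A)$ is nondecreasing in $r$. Grouping each evaluator's values into intervals preserves the assumptions.*

### 4.2 Pruning at a Fixed Price

We first consider accepting or rejecting one arm at a price $c$. The two kinds of error on a set $E$ are
$$\mathrm{Miss}_c(E)=\mathbb E[(m(X)-c)_+;X\in E],\qquad \mathrm{Cost}_c(E)=\mathbb E[(c-m(X))_+;X\in E].$$
We assume $T\ge\max(J,T_0)$ for a large absolute constant $T_0$, since Thm. 1 below is otherwise trivial. Set
$$\ell=10\ln T,\quad \omega=e^{-\ell},\quad \Pi=(J\ell)^7,\quad \kappa=J\ell^5\Pi\sqrt T,\quad b=\lceil\log_2T\rceil .$$
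The *prices* are the multiples of $2^{-b}$ in $[0,1)$. The *warm-up sample* consists of $N_0$ i.i.d. arms with observed rewards, where $N_0$ is the smallest power of two that is at least $\sqrt T$.

The procedure PRUNE takes a price $c>0$, an up-set $A$, and $N\le T$ fresh i.i.d. arms whose rewards are observed when $X\in A$. Let $\eta=\Pi\sqrt T/N$. If $\eta>1/2$, it returns $A$. Otherwise, if no warm-up arm has $R\ge c$, it returns $\emptyset$. In the remaining case it performs three steps at each *scale* $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge2\eta$, using $\theta=\eta/\delta$.

1. **Grid.** For evaluator $j$, the symbol $0$ stands for the values below all evaluations of warm-up arms with $R\ge c$. On the remaining half-line, sort the evaluations of warm-up arms with $R<c$. Cut after every $N_0\delta$ of them, as long as at least $N_0\delta$ remain above the cut. The resulting intervals are the symbols $1,\dots,M_j$, with $M_j\le1/\delta$. A *cell* is a product of intervals, identified with its vector of symbols. Let $\mathcal B$ be the up-set of cells that have no zero symbol and lie inside $A$.

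2. **Confidence set.** Let $E_j(s)=\{y:(s,y_{-j})\in\mathcal B\}$. The *tests* are the sets
$$E_j(s)\cap\{y_j=s\},\qquad E_j(s)\cap\{y_j\ge s'\}\ \ (s'\ge s),\qquad \mathcal B[\mathcal K],$$
where $\mathcal B[\mathcal K]$ is the up-closure of $\mathcal B\cap\prod_j\mathcal K_j$ and each $\mathcal K_j$ has at most $9J\ell$ symbols. All tests lie in $\mathcal B$, so rewards are observed on them. Let $\widehat P$ be the empirical law of the $N$ arms. Let $\mathcal C$ contain all laws $P'$ of (reward, cell) that satisfy Asm. 1–3 and
$$\big|P'(I\times F)^{1/2}-\widehat P(I\times F)^{1/2}\big|\le4J\ell/\sqrt N$$
for all intervals $I$ and tests $F$.

3. **Selection.** Let $\lambda_+(B)=\mathbb E[(R-c)_+;X\in B]$ and $\lambda_-(B)=\mathbb E[(c-R)_+;X\in B]$. Let $\underline\lambda_\pm(B)$ be their infima over $\mathcal C$ (zero if $\mathcal C$ is empty). Choose an up-set $G_\delta\subseteq\mathcal B$ maximizing
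$$\sum_{B\in G_\delta}\big[\underline\lambda_+(B)-(1-\theta)\underline\lambda_-(B)\big].$$

The output $A'$ keeps a point of $A$ if it has no zero symbol and if, at every scale, its cell $B$ either has a top symbol $M_j$ or satisfies $B+\mathbf 1\in G_\delta$. Here $\mathbf 1=(1,\dots,1)$. The set $A'$ is again an up-set.

**Lemma 2.** *Under Asm. 1–3 there is an event of probability at least $1-T^{-6}$, determined by the warm-up sample, on which each call of PRUNE satisfies, with conditional probability at least $1-\ell\omega$,*
$$\mathrm{Miss}_c(A\setminus A')\lesssim\frac{\ell\,\Pi}{\sqrt T},\qquad \mathrm{Cost}_c(A')\lesssim\frac{J\ell^2\Pi\sqrt T}{N}.$$

Two facts explain these rates. Although the reward may be continuous and is observed only on $A$, the cell values at scale $\delta$ can be estimated as if there were about $1/\delta$ parameters. Moreover, scale $\delta$ is needed only near a monotone boundary, which carries mass about $\delta$. The two effects cancel at every scale.

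### 4.3 The PROBE-AND-PRUNE Algorithm

The algorithm keeps a nondecreasing score $U$ whose values are prices. It ranks arms by $U$, breaking ties with independent uniform numbers. Playing *greedily* means pulling the top $K$ arms. The *rival* $Y$ is the $K$-th best of arms $2,\dots,n$, and $R_Y$ is its reward. Exploration consists in pulling arm 1, whose evaluations we denote by $X^1$, in place of the rival.

**Algorithm 1.** Pull arms $1,\dots,K$ for $N_0$ rounds, and use arm 1 of these rounds as the warm-up sample. Set $U\equiv1-2^{-b}$ and $c_1=\dots=c_b=0$. Then run the following epoch for $\tau=1,2,4,\dots$, stopping at round $T$.

1. Play greedily for $\tau$ rounds.
2. Call $i\le b$ *active* if $\tau2^{-i}>\kappa/2$. For active $i$, call a rival *$i$-weak* if it ranks no higher than the $\lceil\tau2^{-i-1}\rceil$-th lowest rival of Step 1. Let $\widehat h_i(c)$ be the average over Step 1 of the observed quantity
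$$(R_Y-c)\,\mathbb 1\{Y\text{ is $i$-weak, arm 1 ranks below }Y,\ U(X^1)\ge c\}.$$
Raise $c_i$ to the smallest price $c\ge c_i$ with $\widehat h_i(c)\le3n\kappa/\tau$, if there is one.
3. In each of the next $\tau$ rounds, draw $i$ uniformly from $\{1,\dots,b\}$. If $i$ is active and the rival is $i$-weak, the round is a *probe at price $c_i$*. In a probe with $U(X^1)\ge c_i$, pull arm 1 and the best $K-1$ other arms. In all other cases play greedily.
4. For each price $c>0$, run PRUNE on $A_c=\{U\ge c\}$, using arm 1 of this epoch's probes at prices at most $c$. Call the output $A'_c$.
5. Redefine $U(x)$ by binary search. Start from $[0,1)$ and halve $b$ times, keeping the upper half exactly when $x\in A'_c$ for the midpoint $c$. Let $U(x)$ be the final left endpoint.

**Theorem 1.** *Under Asm. 1–3, for an absolute constant $C$ and all $T\ge2$, the regret of Alg. 1 satisfies*
$$\mathcal R_T\le C\,n\,J^8(\ln T)^{14}\sqrt T .$$

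The bound contains no quantity that depends on $P$. It applies equally to useless, nearly perfect and discontinuous evaluators. We have not optimized the powers of $J$ and $\ln T$. The power of $T$ cannot be improved.

**Proposition 1.** *For all $n>K\ge1$ there is $c_n>0$ such that, for every $T$, every learner has $\mathcal R_T\ge c_n\sqrt T$ on some instance with two linear evaluators and independent standard Gaussian noise.*

## 5 NON-MONOTONE AND DEPENDENT CASES

We now show that neither structural assumption can be dropped.

**Theorem 2.** *For every $T$ and every learner, each of the following classes contains an instance satisfying Asm. 1 with $\mathcal R_T\ge4^{-n}T/8$:*

*(a) one evaluator $X=R+\epsilon$, with independent symmetric noise bounded by $3/2$;*

*(b) two evaluators that each satisfy Asm. 3 but are conditionally dependent.*

Class (a) lies in the linear sub-Gaussian model of Garcelon et al. (2021). Tail bounds on the noise therefore do not suffice to compete with the Bayes oracle.

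## 6 DISCUSSION

We showed that independent evaluators with monotone likelihood ratios can be combined as well as by the Bayes oracle, up to $\widetilde O(\sqrt T)$ regret, with no further knowledge about them.

**Extensions.** Several questions remain open.

- *Computation.* PRUNE optimizes over a nonparametric confidence set and over up-sets of an exponentially large grid. We do not give a polynomial-time implementation.
- *Numbers of arms and evaluators.* Our bounds match only in $T$. We also fix $n$, whereas Garcelon et al. (2021) let it vary and depend on it only logarithmically.
- *Noisy rewards.* The estimation step conditions on the exact reward of a pulled arm.

# Appendix

## A LOWER BOUNDS

In this appendix $R$ is uniform on $\{0,1\}$. The regret is unchanged if each reward is replaced by $m(\phi_{i,t})$, and then every round contributes a nonnegative amount.

### A.1 Gaussian Evaluators (Proof of Prop. 1)

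Let $a=(nT)^{-1/2}$ and $X=\alpha R+\mathcal N(0,I_2)$, with $\alpha=(a,0)$ or $\alpha=(0,a)$. The Kullback–Leibler divergence between the two laws of all $nT$ arms is $1/2$. By Pinsker's inequality, the two laws of the past are within total variation $1/2$ at every round.

Consider the event that arms $1,\dots,K$ have evaluations in $[1,2]\times[-1,0]$ and the others in $[-1,0]\times[1,2]$. It has volume one, and on it both densities exceed a constant depending only on $n$. In instance $j\in\{1,2\}$, $m(x)$ is the logistic function of $ax_j-a^2/2$.

On this event, pulling $\{1,\dots,K\}$ therefore loses at least $a/10$ in the second instance, and any other choice loses at least $a/10$ in the first. The two regrets sum to at least $aT$ times a constant depending only on $n$. ∎

### A.2 Linear Regret (Proof of Thm. 2)

Let $V$ be uniform on $(nT)^2$ points of $(0,1/2)$ and let $\xi$ be a uniform sign, with $R,V,\xi$ independent. An instance is a family of bits $\sigma_v$. In (a), take $X=R+\xi(V+\sigma_V)$. In (b), take $X_1=\xi V$ and $X_2=R\oplus\sigma_V\oplus\mathbb 1\{\xi<0\}$. Each of these two evaluations is independent of $R$, so each satisfies Asm. 3.

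Draw the bits uniformly and reveal every $V$ and $\xi$ to the learner. At a given round, all values of $V$ seen so far are distinct with probability at least $1/2$. In (a), require also that every current arm has $X=1+V$, which has conditional probability $4^{-n}$.

On this event the oracle knows all current rewards, while for the learner they are independent fair bits. The expected gap is $\mathbb E\min(K,\mathrm{Bin}(n,\frac12))-K/2\ge1/4$. Summing over rounds bounds the average regret over the bits, and hence the regret of some instance. ∎

## B ESTIMATION UNDER SELECTION

### B.1 Basic Facts (Proof of Lemma 1)

Let $p(x|r)=\prod_jp_j(x_j|r)$ and let $p(x)$ be the marginal density. For $x\le x'$, Asm. 3 gives
$$p(x)p(x')\big(m(x')-m(x)\big)=\iint_{r<r'}(r'-r)\big[p(x|r)p(x'|r')-p(x'|r)p(x|r')\big]\,d\nu\,d\nu\ge0.$$
Integrating Asm. 3 over two ordered disjoint intervals shows that grouping preserves it. Using complementary half-lines shows that $P_r(X_j\ge s)$ is nondecreasing in $r$. We can thus write $X_j=Q_j(R,V_j)$, with independent uniform $V_j$ and $Q_j$ nondecreasing in $R$. This proves the claim about up-sets. ∎

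We use three further facts. First, for grouped evaluations, summing Asm. 3 over $x'\ge s$ shows that the hazard $P_r(X_j=s)/P_r(X_j\ge s)$ is nonincreasing in $r$. We set it to $1$ where the denominator vanishes.

Second, let $\varrho$ be a measure of mass at most one on the line, and let $D(r)=\varrho([r,\infty))$. For $0<t\le1$,
$$\varrho(D<t)\le t,\qquad\text{and hence}\qquad\int_{D\ge t}\frac{d\varrho}{D}\le1+\ln\frac1t.\tag{1}$$

Third, consider $N$ i.i.d. samples and a class of sets with shatter coefficient $\mathbb S$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Thm. 5.1) imply that, with probability at least $1-\omega$, uniformly over the class,
$$\big|\sqrt P-\sqrt{\widehat P}\big|\le2\sqrt{\big(\ln\mathbb S(2N)+\ln(8/\omega)\big)/N}.\tag{2}$$
A grid has at most $2JT^2+(T+1)^{9J^2\ell}$ tests, and intervals contribute a factor of at most $(2N+1)^2$ to $\mathbb S(2N)$. Thus, at each scale, $P\in\mathcal C$ with probability at least $1-\omega$.

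### B.2 Accuracy of the Confidence Set

Here the grid is fixed, $X$ is the vector of symbols, and $P(I,F)=P(R\in I,X\in F)$.

**Lemma 3.** *Suppose $P\in\mathcal C$ and $\max_jM_j\le M\le T$. For an interval $H_0$ and $\theta\in(0,1]$, let*
$$\mathcal E=\sum_{x\in\mathcal B}\Big((1-\theta)P(H_0,x)-\inf_{P'\in\mathcal C}P'(H_0,x)\Big)_+ .$$

*(a) If $P_r(X_j=M_j)\ge1/M$ for all $j$ and all $r\in H_0$, then $\mathcal E\lesssim\Pi^2M/(N\theta)$.*

*(b) If $P_r(X_j=0)\ge\omega$ for all $j$ and all $r\in H_0$, then $\mathcal E\lesssim\Pi^2M/(N\theta)+\Pi/\sqrt N$.*

*Proof.* Rewards with $P_r(\mathcal B)<\omega$ contribute at most $\omega$. By Lemma 1, the rest of $H_0$ splits into $O(\ell)$ intervals $H$ on which $a\le P_r(\mathcal B)\le2a$ for some $a\ge\omega$. Fix such an $H$. Write $a'=a/(16J)$ and $S_j(s|r)=P_r(X_j\ge s)$.

**Step 1: a test that captures half the mass.** Let $P^0$ be the product law with survival functions $S_j^0=\inf_{r\in H}S_j(\cdot|r)$. It is a limit of laws $P_r$ with $r\in H$, so $P^0(\mathcal B)\ge a$. Also $P_r\ge P^0$ on up-sets for every $r\in H$.

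For each integer $i\ge0$ with $e^{-i/(4J)}\ge a'$, call the largest $s$ with $S^0_j(s)\ge e^{-i/(4J)}$ a *knot* of evaluator $j$. There are at most $9J\ell$ knots. If $e^{-1/(4J)}S_j^0(s)\ge a'$, then some knot $k\ge s$ has $S_j^0(k)\ge e^{-1/(4J)}S_j^0(s)$.

Given an up-set, keep the points that stay in it when coordinate $j$ is rounded down to a knot. The result is an up-set. By conditioning on the other coordinates, we see that a $P^0$-mass $y$ becomes at least $e^{-1/(4J)}y-a'$. Doing this to $\mathcal B$ for every $j$ leaves mass at least $e^{-1/4}a-a/16$.

Now delete the knots $s$ with $P^0(E_j(s))<a'$. The sets $E_j(s)$ increase with $s$, so this loses at most $Ja'$. Let $\mathcal K_j$ be the remaining knots, $k_j=\min\mathcal K_j$, and $F_0=\mathcal B[\mathcal K]$. For all $r\in H$,
$$P_r(F_0)\ge a/2,\qquad P_r(E_j(k_j))\ge a',\qquad S_j(s|r)\ge\sigma\quad(s\in\mathcal K_j),\tag{3}$$
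where $\sigma=1/M$ in case (a) and $\sigma=a'$ in case (b).

**Step 2: a cell probability as a function of tests.** Fix $x\in\mathcal B$. Under any product law, $E_j(s)$ is independent of $X_j$. Each of the quantities
$$\frac{P_r(X_j=x_j)}{S_j(x_j|r)},\qquad\frac{S_j(x_j|r)}{S_j(k_j|r)},\qquad\frac{S_j(s|r)}{S_j(k_j|r)}\quad(s\in\mathcal K_j\setminus\{k_j\})$$
is therefore a ratio of two test probabilities. To see this, intersect both events with $E_j(x_j)$, $E_j(\min(x_j,k_j))$ and $E_j(k_j)$, respectively.

List these ratios as $g_i(r)=P_r(F_i)/P_r(\widetilde F_i)$ for $i\le d$, where $2\le d\lesssim J^2\ell$. Whenever all these tests have positive probability,
$$P_r(x)=P_r(F_0)\,f(g(r)).\tag{4}$$
Here $f$ is the product of the $2J$ ratios of the first two kinds, divided by $Z=\Pr(\xi\in\mathcal B)$. The coordinates $\xi_j\in\mathcal K_j$ are independent, with survival functions given by the ratios of the third kind. Identity (4) follows from $P_r(F_0)=Z\prod_jS_j(k_j|r)$. It holds for every product law, with the same $f$.

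The domain of $f$ is the convex set of positive vectors whose survival sequences are nonincreasing and at most one. On this domain,
$$|g_i\,\partial_if|\le f,\qquad|g_ig_l\,\partial_i\partial_lf|\le3f.\tag{5}$$
Indeed, $Z$ is affine in each survival sequence. Its derivative in $g_i=\Pr(\xi_j\ge s)$ is the mean of a first difference of $\mathbb 1_{\mathcal B}$, which vanishes unless $(s,\xi_{-j})\in\mathcal B$. Hence $0\le g_i\partial_iZ\le Z$. A mixed second difference lies in $[-1,1]$ and vanishes unless its upper corner is in $\mathcal B$. Hence $|g_ig_l\partial_i\partial_lZ|\le Z$, and (5) follows.

Let $z(x,r)$ be the smallest $P_r$-probability among the $2d+1$ tests used, and let $\alpha_j(s)=P_r(E_j(s))$. By (3), $1/z\le w_1+w_2$, where
$$w_1=\sum_j\frac1{\alpha_j(x_j)P_r(X_j=x_j)},\qquad w_2=\frac1{a'\sigma}+\sum_j\Big(\frac1{\alpha_j(x_j)\sigma}+\frac1{a'S_j(x_j|r)}\Big).$$
In particular, $z(x,r)>0$ whenever $P_r(x)>0$.

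**Step 3: comparing two models.** We claim that, for every $P'\in\mathcal C$ and every interval $H'\subseteq H$, with $0/0=0$,
$$P(H',x)-P'(H',x)\lesssim\Big(\frac{J^{10}\ell^7}{N}\int_{H'}\frac{P_r(x)^2}{z(x,r)}\,d\nu\Big)^{1/2}.\tag{6}$$

Each test is an up-set or has the probability of an up-set times a hazard. In both models, its probability is thus a product of at most two monotone functions of $r$ with values in $[0,1]$. Cut $H'$ wherever one of these factors crosses a level $\omega e^{k/d}$, $k=0,1,\dots$. This gives $O(d^2\ell)$ intervals, some of which may be points.

Let $I$ be one of them with $P(I,x)>0$. Let $\zeta$ be the minimum of $P(I,F)$ over the tests used, and let $\gamma=8J\ell/\sqrt N$. We show that
$$P(I,x)-P'(I,x)\lesssim d\gamma\,P(I,x)/\sqrt\zeta.\tag{7}$$
This is trivial if $\sqrt\zeta\le4d\gamma$, so assume otherwise and put $\rho=3\gamma/\sqrt\zeta\le3/(4d)$. Let $\Delta_F=P'(\cdot,F)-P(\cdot,F)$, a signed measure on rewards. Since $P,P'\in\mathcal C$, every interval $I'\subseteq I$ satisfies
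$$|\Delta_F(I')|\le\gamma\big(2\sqrt{P(I,F)}+\gamma\big)\le\rho P(I,F).\tag{8}$$

Both models therefore give $I\times F$ mass greater than $\omega$, so no factor is below $\omega$ on $I$. It follows that $\ln P_r(F)$ and $\ln P'_r(F)$ have total variation at most $2/d$ on $I$.

Let $g'$ be the vector of ratios under $P'$. Then $g_i$ is within a factor $e^{4/d}$ of $P(I,F_i)/P(I,\widetilde F_i)$, and the same holds for $g_i'$ and $P'$. Fix $r_0\in I$ and set $g^0=g(r_0)$. By (8), all values of $g_i$ and $g'_i$ on $I$ are within a factor $e^{O(1/d)}$ of $g_i^0$. By (5), $f$ is within a constant factor of $f^0=f(g^0)$ on the convex hull of the values of $g$ and $g'$.

Put $\varphi_i(r)=\int_0^1\partial_if\big(g(r)+t(g'(r)-g(r))\big)\,dt$. We have
$$\Delta_{F_i}-g_i'\Delta_{\widetilde F_i}=(g_i'-g_i)P_r(\widetilde F_i)\,\nu.$$
Applying (4) to both models gives the following exact identity of measures on $I$:
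$$P'(\cdot,x)-P(\cdot,x)=f(g')\,\Delta_{F_0}+\sum_{i=1}^d\varphi_i\,\frac{P_r(F_0)}{P_r(\widetilde F_i)}\big(\Delta_{F_i}-g_i'\Delta_{\widetilde F_i}\big).\tag{9}$$

Let $\|\cdot\|$ be the supremum norm plus the total variation on $I$. This norm is submultiplicative, and summation by parts gives $|\int_I\varphi\,d\Delta|\le\|\varphi\|\sup_{I'\subseteq I}|\Delta(I')|$. From (5) and the bounds on variation,
$$\|f(g')\|\lesssim f^0,\qquad\|\varphi_i\|\lesssim\frac{f^0}{g_i^0},\qquad\|g_i'\|\lesssim g_i^0,\qquad\Big\|\frac{P_r(F_0)}{P_r(\widetilde F_i)}\Big\|\lesssim\frac{P_{r_0}(F_0)}{P_{r_0}(\widetilde F_i)}.$$
By (8), each of the $2d+1$ terms of (9) has integral $O(\rho f^0P_{r_0}(F_0)\nu(I))$, which is $O(\rho P(I,x))$. This proves (7).

Cauchy–Schwarz, applied with the test attaining $\zeta$, gives $P(I,x)^2/\zeta\le\int_IP_r(x)^2/z\,d\nu$. Summing (7) over the intervals by Cauchy–Schwarz proves (6), because $d^4\ell\gamma^2\lesssim J^{10}\ell^7/N$.

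**Step 4: bounding the posterior.** In case (b), let $\pi(r)=P_r(X=\mathbf 0)\ge\omega^J$ and $D(r)=\int_{H\cap[r,1]}\pi\,d\nu$. Asm. 3 gives $P_r(x)\pi(r')\le P_{r'}(x)\pi(r)$ for $r'\ge r$. Integrating over $r'$ yields
$$P_r(x)\le\psi(r)P(H,x),\qquad\psi=\pi/D.$$
Let $H^\circ=\{r\in H:D(r)\ge\omega^{J+1}\}$. By (1), $\nu(H\setminus H^\circ)\le\omega$ and $\int_{H^\circ}\psi\,d\nu\lesssim J\ell$. In case (a) the same conclusions hold, using the top cell in place of $\mathbf 0$ and reversing the order of rewards.

**Step 5: summing over cells.** Let $H_x$ be the interval of those $r\in H^\circ$ with $S_j(x_j|r)\ge\omega$ for all $j$. By (1), $\sum_xP(H\setminus H_x,x)\le(J+1)\omega$. By (6) and Step 4, uniformly in $P'$,
$$P(H_x,x)-P'(H_x,x)\le\sum_{k=1}^2\sqrt{P(H,x)\,v_k(x)},\qquad v_k(x)=\frac{CJ^{10}\ell^7}N\int_{H_x}\psi\,P_r(x)\,w_k\,d\nu,$$
for an absolute constant $C$.

Fix $r$ and sum over the cells $x\in\mathcal B$ with $r\in H_x$, using $P_r(\mathcal B\cap\{X_j=s\})=\alpha_j(s)P_r(X_j=s)$. We obtain $\sum_xP_r(x)w_1\le J(M+1)$ and
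$$\sum_xP_r(x)w_2\le\frac{33J}\sigma+\frac1{a'}\sum_j\ \sum_{s:\,S_j(s|r)\ge\omega}\frac{\alpha_j(s)P_r(X_j=s)}{S_j(s|r)}.$$
The inner sum is at most $2aM$ in case (a), and at most $1+\ell$ in case (b) by (1). Hence $\sum_xv_1\lesssim J^{12}\ell^8M/N$. Likewise, $\sum_xv_2\lesssim J^{13}\ell^8M/N$ in case (a), and $\sum_xv_2\lesssim J^{13}\ell^9/(aN)$ in case (b).

For $v_1$, and for $v_2$ in case (a), use $\sqrt{Pv}\le\theta P/2+v/(2\theta)$. For $v_2$ in case (b), use $\sum_x\sqrt{P(H,x)v_2(x)}\le(2a\sum_xv_2(x))^{1/2}$. Finally, $P'(H_0,x)\ge\sum_HP'(H_x,x)$, so summing over the $O(\ell)$ intervals $H$ proves the lemma. ∎

## C PRUNING (Proof of Lemma 2)

If $\eta>1/2$, both bounds are trivial. Assume $\eta\le1/2$. Let $\mu(E)=P(R<c,X\in E)$, so that $\lambda_-\le\mu$, and let $\mu_j(s)=\mu(X_j=s)$. There are at most $\ell$ scales, their grids are nested, and the finest has $\delta<4\eta$.

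### C.1 The Grids

Apply (2) to the warm-up sample and to all rectangles in the planes $(R,X_j)$. The error is $O(\sqrt{\ell/N_0})$.

If no warm-up arm has $R\ge c$, then $P(R\ge c)\lesssim\ell/N_0$ and the output $\emptyset$ satisfies the lemma. Otherwise,
$$\omega\le P(R\ge c,X_j=0)\lesssim\ell/N_0.\tag{10}$$
The upper bound holds because this rectangle contains no sample. The lower bound fails only if a sample falls in the lowest part, of mass $\omega$, of the atomless measure $P(R\ge c,X_j\in\cdot)$. Over all $j$ and $c$, this has probability at most $N_0J2^b\omega\le T^{-7}$.

Since $N_0\delta\ge\Pi$, empirical masses of at least $\delta$ are correct within a factor $e^{1/(2J)}$. Thus $\mu_j(s)\le4\delta$ for all $s\ge1$. Call a scale *proper* if all $M_j\ge2$. At a proper scale, $\mu_j(M_j)\ge\delta/2$, and $\mu_j(s)\le e^{1/J}\mu_j(s+1)$ for $1\le s<M_j$.

Comparing a reward $r\ge c$ with the rewards below $c$ through Asm. 3 now gives $P_r(X_j=M_j)\ge\delta/2$ and $P_r(X_j=s)\le e^{1/J}P_r(X_j=s+1)$. For a cell with no zero or top symbol, it follows that
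$$\lambda_+(B)\le e\,\lambda_+(B+\mathbf 1).\tag{11}$$
Similarly, (10) gives $P_r(X_j=0)\ge\omega$ for $r<c$.

**Lemma 4.** *Let $\mathcal G$ be an up-set of cells with no zero symbol at scale $\delta$. Its boundary $\partial\mathcal G=\{B\in\mathcal G:B-\mathbf 1\notin\mathcal G\}$ satisfies $\mu(\partial\mathcal G)\le4J\ell\delta$.*

*Proof.* If $X\in\partial\mathcal G$, lower its coordinates by one in turn until it leaves $\mathcal G$, say at step $j$. Then $X_j=t_j(X_{-j})$, where $t_j(x_{-j})\ge1$ is the least $s$ with $(x_{<j}-\mathbf 1,s,x_{>j})\in\mathcal G$. The function $t_j$ is nonincreasing.

Write $X_k=Q_k(R,V_k)$ and condition on $V_{-j}$. The sets $I_s=\{r<c:t_j=s\}$ are then disjoint intervals that move left as $s$ grows. Put $y_{ss'}=P(R\in I_s,X_j=s')$. Asm. 3 gives $y_{ss}y_{s's'}\le y_{ss'}y_{s's}$. For any set $L$ of nonzero symbols, it follows that
$$\Big(\sum_{s\in L}\sqrt{y_{ss}}\Big)^2\le\sum_{s,s'\in L}y_{ss'}\le4\delta|L|.$$
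So the $k$-th largest $y_{ss}$ is at most $4\delta/k$, and $\sum_sy_{ss}\le4\delta\ell$. Average over $V_{-j}$ and sum over $j$. ∎

### C.2 The Selected Up-Sets

Assume $P\in\mathcal C$ at every scale, which has probability at least $1-\ell\omega$. Fix a proper scale and let $e_\pm=((1-\theta)\lambda_\pm-\underline\lambda_\pm)_+$. We have $\lambda_+(B)=\int_c^1P((u,1],B)\,du$ and $\lambda_-(B)=\int_0^cP([0,u),B)\,du$. Integrating Lemma 3 over $u$, with $M=2/\delta$, gives
$$\sum_{\mathcal B}e_+\lesssim\frac{\Pi^2}{N\eta}=\frac\Pi{\sqrt T},\qquad\sum_{\mathcal B}e_-\lesssim\frac\Pi{\sqrt T}+\frac\Pi{\sqrt N}\le2\eta.$$

Suppose that $E\le E'$ are cells, or that every point of a set $E$ is below every point of a set $E'$. Asm. 2 and 3 then give
$$\lambda_+(E)\lambda_-(E')\le\lambda_-(E)\lambda_+(E').\tag{12}$$
Let $\mathcal S_t$ be the up-closure of $\{B\in\mathcal B:\lambda_+(B)>t\lambda_-(B)\}$. By (12), $\lambda_+\ge t\lambda_-$ on $\mathcal S_t$.

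The summand maximized by $G_\delta$ lies between $(1-\theta)(\lambda_+-\lambda_-)-e_+$ and $\lambda_+-(1-\theta)^2\lambda_-+e_-$. Comparing $G_\delta$ with the up-sets $G_\delta\cup\mathcal S_1$ and $G_\delta\cap\mathcal S_{(1-\theta)^2}$ gives
$$\sum_{\mathcal B\setminus G_\delta}(\lambda_+-\lambda_-)_+\lesssim\frac\Pi{\sqrt T},\qquad\sum_{G_\delta}\big((1-\theta)^2\lambda_--\lambda_+\big)_+\lesssim\eta.\tag{13}$$

**Bounding Miss.** Points with a zero symbol contribute $O(J\ell/N_0)$ by (10). Any other removed point lies, at some proper scale, in a cell $B$ with $B^+=B+\mathbf 1\notin G_\delta$. Since $A$ is an up-set, $B^+\in\mathcal B$.

Let $E=B\cap\{m>c\}$. If $\lambda_+(B^+)>0$, then (12) and (11) give
$$\mathrm{Miss}_c(B)=\lambda_+(E)-\lambda_-(E)\le\lambda_+(E)\Big(1-\frac{\lambda_-(B^+)}{\lambda_+(B^+)}\Big)\le e\big(\lambda_+(B^+)-\lambda_-(B^+)\big)_+.$$
If $\lambda_+(B^+)=0$, then $\mathrm{Miss}_c(B)=0$ by (11). Summing over cells and scales with (13) proves the first bound of Lemma 2.

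**Bounding Cost.** Let $\Sigma$ be the up-closure of $\{m>c\}$. By Lemma 1, almost surely $m>c$ on $\Sigma$ and $m\le c$ outside it. Among the cells at scale $\delta$ with no zero symbol, let $\mathcal G$ be those that meet $A'$ and $\mathcal G'$ those that meet $\Sigma$. Put $\partial_\delta=\partial\mathcal G\cup\partial\mathcal G'$, so that $\mu(\partial_\delta)\le8J\ell\delta$ by Lemma 4.

Call $B$ *interior* if $B-\mathbf 1\in\mathcal G$ and $B\notin\mathcal G'$. In that case the scale is proper, and $B\in G_\delta$ by the definition of $A'$. Moreover,
$$\mathrm{Cost}_c(B)=\lambda_-(B)-\lambda_+(B)\le2\theta\mu(B)+\big((1-\theta)^2\lambda_-(B)-\lambda_+(B)\big)_+.$$

Let $x\in A'\setminus\Sigma$ have cell $B$. Then $B\in\mathcal G$ and $B-\mathbf 1\notin\mathcal G'$, so $B$ is interior or belongs to $\partial_\delta$. No cell is interior at scale $1$. Consider the coarsest scale $\delta$ at which the cell of $x$ is interior. That cell lies inside $\partial_{2\delta}$. If there is no such scale, $x$ lies in the finest boundary, whose cost is at most its $\mu$-mass. With (13), we conclude that
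$$\mathrm{Cost}_c(A')\lesssim J\ell\eta+\sum_\delta\Big(\frac\eta\delta\,J\ell\delta+\eta\Big)\lesssim J\ell^2\eta.\qquad∎$$

## D REGRET ANALYSIS (Proof of Thm. 1)

Fix an epoch. Let $q$ be the *quantile* of an arm, that is, the probability that a fresh arm ranks above it. It is uniform on $[0,1]$. Define $q^\star$ in the same way for the ranking by $m$, and let
$$\rho(p)=\mathbb E[m;q^\star\le p]-\mathbb E[m;q\le p].$$
Among events of probability $p$, the event $\{q^\star\le p\}$ maximizes the integral of any nondecreasing function of $m$. Applying this to $(m-c)_+$ and to $\min(m,c)$ gives
$$0\le\mathbb E[(m-c)_+;q>p]-\mathbb E[(m-c)_+;q^\star>p]\le\rho(p).\tag{14}$$

The rival's quantile $W$ is the $K$-th smallest of $n-1$ uniform variables, and it is independent of arm 1. Greedy play pulls arm 1 exactly when its quantile is below $W$. By symmetry, the regret of a greedy round is $n\,\mathbb E\rho(W)$.

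Let $\beta(p)=\Pr(W\ge p)$ and define $p_i$ by $\beta(p_i)=2^{-i}$. For $w\ge p$, the density $f_W$ of $W$ satisfies
$$(1-p)f_W(w)\le(n-1)(1-p)\Pr\big(\mathrm{Bin}(n-2,p)\le K-1\big)\le n\beta(p).\tag{15}$$
This follows from $f_W(w)=(n-1)\Pr(\mathrm{Bin}(n-2,w)=K-1)$ and $\beta(p)=\Pr(\mathrm{Bin}(n-1,p)\le K-1)$.

**Good events.** For active $i$, the $i$-weak rivals are those with $W\ge\widehat p_i$, for a threshold $\widehat p_i$ determined in Step 1. Let $h_i(c)$ be the expectation on a fresh round of the quantity averaged in $\widehat h_i(c)$. Except with probability $O(b\omega)$ per epoch, the following hold for all active $i$:

- $2^{-i-2}\le\beta(\widehat p_i)\le2^{-i}$;
- $|\widehat h_i(c)-h_i(c)|\le\kappa/\tau$ for all prices $c$;
- a completed Step 3 contains at least $\tau2^{-i}/(8b)$ probes with index $i$.

The first and third statements are Chernoff bounds, since $\tau2^{-i}>\kappa/2$. For the second, bracket the threshold between consecutive $(1/T)$-quantiles of $W$ and apply Hoeffding's inequality. The uniform error is $O(\sqrt{\ell/\tau})$, which is at most $\kappa/\tau$.

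Whether a round is a probe, and its price, do not depend on arm 1. In a probe at a price at most $c$, arm 1 is pulled whenever $X^1\in A_c$. Lemma 2 therefore applies to every call in Step 4. There are at most $b$ epochs, so all these events fail with total probability at most $1/T$. Rounds after a failure add at most $K$ to the regret, and we now assume that none has occurred.

**Invariants.** Let $\varepsilon=\kappa/T\le\kappa/\tau$. Let $c_i^\star$ be the smallest price $c$ with $\mathbb E[(m-c)_+;q^\star>p_i]\le\varepsilon$. It exists because the largest price qualifies. We show by induction that, at the start of each epoch:

- **(I1)** $\mathrm{Miss}_c(U\le c)\le\varepsilon$ for all prices $c$;
- **(I2)** $\mathrm{Cost}_c(U\ge c)\le\kappa2^i/\tau$ for all $i$ and all prices $c\ge c_i$;
- **(I3)** $c_i\le c_i^\star$ for all $i$.

All three hold initially. Assume they hold at the start of the current epoch.

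**Greedy rounds.** Let $p\le p_i$. Choose a price $u$ with $U\ge u$ on $\{q\le p\}$ and $U\le u$ on $\{q>p\}$. By (I1) and (14), $u\ge c_i^\star$, so $u\ge c_i$ by (I3). Since $\mathbb E[m;q^\star\le p]\le up+\mathbb E(m-u)_+$, (I1) and (I2) give
$$\rho(p)\le\mathbb E[(m-u)_+;q>p]+\mathbb E[(u-m)_+;q\le p]\le\varepsilon+\kappa2^i/\tau.\tag{16}$$
The variable $W$ falls in $(p_{i-1},p_i]$ with probability $2^{-i}$, and it exceeds $p_b$ with probability at most $1/T$. A greedy round thus has regret at most $3nb\kappa/\tau$.

**Prices.** Let $i$ be active. On the event defining $h_i$, both $W$ and the quantile of arm 1 are at least $p_i$. Given $W=w$, the rival is distributed as an arm with $q=w$. Using (15), (14) and (16) in turn,
$$h_i(c_i^\star)\le n2^{-i}\,\mathbb E[(m-c_i^\star)_+;q>p_i]\le n2^{-i}\big(\varepsilon+\rho(p_i)\big)\le2n\kappa/\tau.$$
So $c_i^\star$ passes the check in Step 2. The new $c_i$ therefore satisfies (I3) and $h_i(c_i)\le4n\kappa/\tau$.

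**Probes.** A round of Step 3 with active index $i$ differs from greedy play only on the event defining $h_i(c_i)$. There it loses an additional $(R_Y-c_i)+(c_i-R^1)$, where $R^1$ is the reward of arm 1. Prices never decrease, so (I2) applies at the new $c_i$. Since arm 1 is independent of $W$, the expected additional loss is at most
$$h_i(c_i)+2^{-i}\,\mathrm{Cost}_{c_i}(U\ge c_i)\le5n\kappa/\tau.$$

**The new score.** Let $U'$ be the score from Step 5. It is nondecreasing because each $A'_c$ is an up-set. Fix a price $c>0$ and consider the $b$ midpoints on the search path to $c$, which include $c$ itself. If $U'(x)\ge c$, then $x\in A'_{c'}$ for one such midpoint $c'\ge c$. If $U'(x)<c$, then $x\notin A'_{c'}$ for one such midpoint $c'\le c$.

Let $N(c)$ be the number of probes at prices at most $c$, which is nondecreasing in $c$. Miss decreases with the price and Cost increases with it, so Lemma 2 gives
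$$\mathrm{Miss}_c(U'<c\le U)\lesssim\frac{b\ell\Pi}{\sqrt T},\qquad\mathrm{Cost}_c(U'\ge c)\lesssim\frac{bJ\ell^2\Pi\sqrt T}{N(c)}.$$

For any price $c$ below the largest, sum the first bound at price $c+2^{-b}$ over all epochs so far. This gives $\mathrm{Miss}_c(U'\le c)\le2^{-b}+O(\ell^3\Pi/\sqrt T)\le\varepsilon$. At the largest price, Miss is at most $2^{-b}$. This proves (I1).

For active $i$ and $c\ge c_i$, we have $N(c)\ge\tau2^{-i}/(8b)$. The second bound is then $O(\kappa2^i/(\ell\tau))$, which is at most $\kappa2^i/(2\tau)$. For inactive $i$, this last quantity is at least one, and for $c=0$ the cost is zero. This proves (I2) for the next epoch.

**Conclusion.** The warm-up costs at most $KN_0$. Each of the at most $b$ epochs costs at most $6nb\kappa+5n\kappa$. Therefore
$$\mathcal R_T\lesssim n\ell^2\kappa=nJ^8\ell^{14}\sqrt T.\qquad∎$$
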